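# CONFORMAL ADAPTATION AT EXPONENTIALLY SMALL COST: THE OPTIMAL BUDGET–EFFICIENCY TRADEOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing a conformal score can shrink prediction sets or inflate them. Pooled cost projection limits the inflation to a budget of $B$ labels, but for untied scores it also limits the saving to $B$. We show that this second limit is avoidable when the budget is charged on net expected size, and we determine the optimal tradeoff. Given a base score, $M$ target scores, $K$ labels and $m=\lfloor\alpha(n+1)\rfloor$, we construct a predictor with finite-sample coverage whose expected size exceeds that of the base by at most $B$, and that of the best score by

$$O\big(K\sqrt{T/m}\big),\qquad T=\log(2M)+\log_+\frac{K}{B\sqrt m}.$$

These bounds hold for every exchangeable law, without regularity conditions or auxiliary data. A lower bound matches them up to a universal constant. A budget of $e^{-o(n)}$ therefore secures the whole gain asymptotically, although a zero budget at the base's coverage secures none. A simpler rule returns a clearly better target's set exactly, at an exponentially small relative cost.

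## 1 INTRODUCTION

Split conformal classification attains marginal coverage with any score, so scores compete on set size (Vovk et al., 2005; Sadinle et al., 2019). A promising new score can lose this competition badly. Anonymous (2027) shows that nearly constant energy weights can turn two-label sets into sets of order $K$. That paper proposes pooled cost projection (PCP), which bounds the expected number of labels added to a separately calibrated base $C_0$, and hence guarantees $\mathbb E|C|\le\mathbb E|C_0|+B$. Its Equation (31) also shows that PCP saves at most $B$ labels when candidate scores are distinct. In its ConvNeXt experiment, a budget of eight labels retains 9.45% of the available reduction. How much must one risk in order to benefit from a better score?

**Why choosing a score is insufficient.** One could test the scores on independent data and keep the winner. However, a perturbation of order $n^{-1/2}$ in the label distribution can move a calibration threshold across almost all labels. No selector using $O(n)$ independent rows then finds the winner reliably. Nor can the risk be removed entirely: at the base's coverage, a predictor that is never larger than an untied base is never smaller.

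**Trimming and weighting.** We first modify each conformal rule by betting that stretches of its ranking contain no true labels. The labels saved by successful bets pay for restoring the coverage lost in unsuccessful ones. The size of the modified rule has an upper bound that changes little when one label changes. Exponential weights can then combine the rules while treating the query and calibration rows alike.

**Our contributions.**

- We determine, up to universal constants, the best efficiency compatible with every net-size budget (Theorems 3 and 4). Coming within $\varepsilon K$ of the best score requires a budget of $Ke^{-\Theta(\varepsilon^2m)}$.
- We give a simple switch that costs at most a factor $1+\delta$ under every exchangeable law and reproduces a better target exactly, with $\delta$ exponentially small (Theorem 5).
- We deduce that any split conformal classifier can be made asymptotically optimal for every distribution, at a worst-case cost of $e^{-o(n)}$ labels.

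## 2 RELATED WORK

**Selection and protected adaptation.** The same-base comparison and the pooled label counts come from Anonymous (2027). Yang & Kuchibhotla (2025) and Liang et al. (2026) select among scores with finite-sample coverage and prove efficiency under regularity conditions. Like the latter, we recompute our choice for each hypothesized query label. These selection results do not provide an arbitrarily small, assumption-free bound on the loss against a designated base. Hegazy et al. (2025) use stable selection to limit a loss of coverage. Our mixtures lose no coverage, and we use stability to control size.

**Optimal and improvable predictors.** The leave-one-out description of valid predictors is classical (Vovk et al., 2005). Tibshirani et al. (2026) give a recent account and identify the optimal predictor for a known law. Bai & Ramdas (2026) improve a baseline uniformly by spending its unused risk allowance. An untied split conformal rule has no unused allowance at its attained level, so our gains have a different source.

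**Baselines in other problems.** Improving on a rule subject to a bound on worst-case loss goes back to Hodges & Lehmann (1952). Online learning has tradeoffs of the same shape as ours (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011; Koolen, 2013). There, the loss of a mixture is the mixture of the losses. This fails for conformal size, because different labels of one set are decided under different hypothesized datasets. We also borrow the exponential mechanism (McSherry & Talwar, 2007), the idea of measuring distance to instability (Dwork & Lei, 2009), and a recursion of Shiryaev–Roberts type (Roberts, 1966).

## 3 METHOD

### 3.1 PROBLEM SETUP

Freeze a base score $S_0$ and targets $S_1,\dots,S_M$, with $M\ge1$, on $K\ge2$ labels. Any score randomization is part of the input. There are $n$ calibration rows and one query. Put

$$N=n+1,\qquad k=\lceil N(1-\alpha)\rceil,\qquad m=N-k,$$

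and assume $1\le k\le n$. The split conformal set $C_j$ contains the query labels whose score $S_j$ is at most the $k$th smallest calibration true-label score. The *regret* of a predictor $C$ is $\mathbb E|C|-\min_{0\le j\le M}\mathbb E|C_j|$. We write $\log_+=\max(0,\log)$.

**Tables.** Fix $N$ pooled inputs. For a label vector $y\in[K]^N$, let $y^{i\to a}$ have its $i$th entry replaced by $a$. These vectors, including $y$ itself, are the *neighbors* of $y$. A *table* consists of numbers $c_i(y)\in[0,1]$, measurable in the inputs, with $\sum_ic_i(y)\ge k$ for every $y$. Its *size* is

$$L_c(y)=\frac1N\sum_{i=1}^N\sum_{a=1}^Kc_i(y^{i\to a}).$$

To predict, insert the query among the calibration rows at a uniformly random position $I$. Include label $a$ when an independent uniform variable is below $c_I(y^{I\to a})$. This does not use the query's label. Under exchangeability, the rearranged rows have the original law and are independent of $I$. Hence

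$$\mathbb P(Y\in C)\ge k/N,\qquad \mathbb E|C|=\mathbb E L_c. \tag{1}$$

A convex combination of tables is a table, even when the weights depend on $y$.

The set $C_j$ arises from the table $c^j$ in which $c_i^j(y)=1$ if row $i$'s true score is at most the $k$th smallest of all $N$ true scores, and $c_i^j(y)=0$ otherwise. We write $L_j$ for its size.

### 3.2 WHY ZERO BUDGETS AND INDEPENDENT SELECTION ARE INSUFFICIENT

**Proposition 1 (No gain without a budget).** *Suppose $C$ has coverage at least $k/N$ and $\mathbb E|C|\le\mathbb E|C_0|$ under every exchangeable law. Then $\mathbb E|C|=\mathbb E|C_0|$ under every exchangeable law for which the $NK$ base scores are almost surely distinct. If $C$ is nonrandomized and symmetric in the calibration rows, the same conclusion holds when it is allowed any budget $B<1/N$.*

**Proposition 2 (Independent selection has nonvanishing regret).** *Fix $\alpha<1/2$ and $K\ge4$. There are scores $S_0,S_1$ with the following property. Any rule that chooses $j$ from $O(n)$ independent rows and returns $C_j$ has worst-case regret $\Omega(K)$ over i.i.d. laws as $n\to\infty$.*

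Appendix A proves both statements. They lead us to use randomization and to modify the rules before combining them.

### 3.3 TRIMMED AGGREGATION

**Betting along the ranking.** Fix one score and $\delta\in(0,1]$, and put $\lambda=m/(8NK)$. Sort the $NK$ row–label pairs by increasing score, breaking ties by index. Let $p(i,a)\in[NK]$ be the position of $(i,a)$. The true positions are $\tau_i=p(i,y_i)$, with order statistics $\tau_{(1)}<\dots<\tau_{(N)}$ and $\tau_{(0)}=0$.

For a set $\Pi$ of positions, define stakes $w_p$ and increments $g_p$ by $w_1=0$ and

$$g_p=\min\{\lambda(w_p+\delta),\,1-w_p\},\qquad
w_{p+1}=\begin{cases}(w_p+g_p)/2,&p\in\Pi,\\ w_p+g_p,&p\notin\Pi.\end{cases} \tag{2}$$

We use $\Pi=\{\tau_1,\dots,\tau_N\}$. The stake is the probability of dropping a pair. It grows geometrically along stretches without true labels.

**Restoring coverage.** Call row $i$ *covered* if $\tau_i\le\tau_{(k)}$. The *credit* $G_i$ of any row is the sum of $g_p$ over its positions $p<\tau_{(k)}$. There is one exception: for the row with $\tau_i=\tau_{(k)}$, we sum only over its positions $p<\tau_{(k-1)}$. The *trimmed table* is

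$$\tilde c_i(y)=\begin{cases}1-w_{\tau_i},& i\text{ covered},\\[2pt]
2G_i+\dfrac2m\Big(K\lambda\delta+\displaystyle\sum_{h\text{ covered}}G_h\Big),& i\text{ uncovered}.\end{cases} \tag{3}$$

We measure its size by the proxy

$$V(y)=\min_{0\le r\le k}\Big\{\frac{\tau_{(k-r)}}N+\frac{12Kr}m\Big\}. \tag{4}$$

**Weighting the trimmed rules.** For a budget $B>0$, put

$$\beta=\min\Big\{\frac BK,\frac1{\sqrt m}\Big\},\qquad
T=\log\frac{2M}{\beta\sqrt m}=\log(2M)+\log_+\frac K{B\sqrt m},\qquad \varepsilon=\sqrt{\frac Tm}.$$

If $\varepsilon>1$, return the base. Otherwise set

$$\delta=\frac\beta4,\quad \theta=\frac{\beta\sqrt m}{22},\quad \eta=\frac{\varepsilon m}{24K},\quad
\xi=\frac{8K}m\log_2\frac4\delta+2K\delta,\quad \kappa=\xi+2\varepsilon K.$$

Form $\tilde c^j$ and $V_j$ from each score $S_j$. Use the table $c=\sum_{j=0}^Mu_j\tilde c^j$, where the weights $u_j(y)$ sum to one and satisfy

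$$u_0\propto e^{-\eta V_0},\qquad u_j\propto\frac\theta M\,e^{-\eta(V_j+\kappa)}\quad(j\ge1). \tag{5}$$

After sorting, direct evaluation takes $O(MNK^2)$ operations per query.

### 3.4 THE OPTIMAL TRADEOFF

**Theorem 3 (Protected oracle inequality).** *For all scores, all $B>0$, all pooled inputs and every label vector $y$, trimmed aggregation is a table with*

$$L_c(y)\le L_0(y)+B,\qquad L_c(y)\le\min_{0\le j\le M}L_j(y)+225K\sqrt{T/m}.$$

*Consequently, under every exchangeable law it has coverage at least $k/N\ge1-\alpha$, satisfies $\mathbb E|C|\le\mathbb E|C_0|+B$, and has regret at most $K\min\{1,225\sqrt{T/m}\}$.*

**Why credits are kept by row.** When a covered row is held out, its threshold is $\tau_{(k+1)}$. When an uncovered row is held out, its threshold is $\tau_{(k)}$. Many labels can lie between the two, so a saving computed on a neighboring dataset need not exist on the actual one. In (3), an uncovered row's credit is charged only to that row, and only the credits of covered rows are shared. Every charge is then backed by a saving on the same dataset, apart from terms proportional to $\delta$. Appendix B gives the proof.

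**Theorem 4 (Matching lower bound).** *There are universal constants $c_0>0$ and $m_0$ with the following property. For every $K\ge2$ and $M\ge1$ there are scores $S_0,\dots,S_M$ such that, whenever $\alpha\le1/5$, $m\ge m_0$ and $B>0$, every predictor satisfying*

$$\mathbb P(Y\in C)\ge k/N,\qquad \mathbb E|C|\le\mathbb E|C_0|+B$$

*under all i.i.d. laws has regret at least $c_0K\min\{1,\sqrt{T/m}\}$ under some i.i.d. law.*

The predictor may be randomized and need not use the given scores. In this range the minimax regret is therefore of order

$$K\min\left\{1,\sqrt{\frac{\log(2M)+\log_+\big(K/(B\sqrt m)\big)}{m}}\right\},$$

whether the guarantees are required for i.i.d. laws or for all exchangeable laws. Appendix C proves the lower bound.

### 3.5 EXACT RECOVERY OF A BETTER TARGET

With one clearly better target, a simpler rule avoids the factor $K$. Let $\ell_j(r)$ be the number of pooled pairs, divided by $N$, whose score $S_j$ is at most the $r$th smallest true score. Set $\ell_j(r)=0$ for $r\le0$ and $\ell_j(r)=\infty$ for $r>N$. For $\delta>0$, define

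$$\rho_r(y)=\frac{\ell_0(k-r)}{\ell_1(k+1+r)},\qquad A(y)=\sum_{r\ge1}\log_+\rho_r(y),\qquad
\omega=\min\{1,\delta(e^{A/2}-1)\}.$$

Thus $A$ is an area between two log-size curves. The *area switch* is the table $(1-\omega)c^0+\omega c^1$.

For i.i.d. rows, let $q_j(v)$ be the lower $v$-quantile of $S_j(X,Y)$ and put $\bar\ell_j(v)=\mathbb E\,\#\{a:S_j(X,a)\le q_j(v)\}$. The population area is

$$A_\infty=\int_0^{\min(\alpha,1-\alpha)}\log_+\frac{\bar\ell_0(1-\alpha-s)}{\bar\ell_1(1-\alpha+s)}\,ds.$$

**Theorem 5 (Area switch).** *Under every exchangeable law, the area switch has coverage at least $k/N$ and*

$$\mathbb E|C|\le(1+\delta)\,\mathbb E|C_0|.$$

*It returns exactly $C_1$ whenever $\sum_{r\ge2}\log_+\rho_r(y)\ge2\log(1+1/\delta)$ at the true labels. For i.i.d. rows and $\delta=e^{-bN}$ with $0<b<A_\infty/2$, this event has probability tending to one.*

For example, suppose the base at rank $k-31$ is at least twice as large as the target at rank $k+32$. Then $\delta=10^{-4}$ already returns the target's set. Appendix D gives the proof.

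## 4 CONSEQUENCES

**The budget needed for a given accuracy.** In the range of Theorem 4, let $\varepsilon<c_0$, and let $\varepsilon^2m$ exceed a sufficiently large multiple of $\log(Mm)$. Solving the two bounds for $B$ shows that the least budget permitting regret $\varepsilon K$ for all scores and laws is $Ke^{-\Theta(\varepsilon^2m)}$. With untied scores, PCP needs a budget at least as large as the saving, at every sample size.

**Corollary 6 (Rounding pays for the budget).** *For every $B>0$ there is a predictor that, under every exchangeable law, has coverage at least $k/N-B$, satisfies $\mathbb E|C|\le\mathbb E|C_0|$, and obeys the regret bound of Theorem 3. If $N(1-\alpha)$ is not an integer, taking $B=k/N-(1-\alpha)$ gives nominal coverage with no increase in expected size.*

*Proof.* Return the set of Theorem 3 with probability $\phi=k/(k+NB)$, and the empty set otherwise. Coverage is at least $\phi k/N\ge k/N-B$. Since $L_0\ge k/N$, we have $\phi(L_0+B)\le L_0$. ∎

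**Corollary 7 (Universal efficiency).** *Fix $K$, $\alpha$, a standard Borel input space and any base score. Let $B_n\in(0,1]$ satisfy $\log(1/B_n)=o(n)$. There are predictors with coverage at least $k/N$ and $\mathbb E|C|\le\mathbb E|C_0|+B_n$ under every exchangeable law, such that for every i.i.d. law*

$$\limsup_{n\to\infty}\mathbb E|C|\le\inf\big\{\mathbb E|F(X)|:\ F\text{ measurable},\ \mathbb P(Y\in F(X))>1-\alpha\big\}.$$

*Proof.* Take a countable algebra generating the input $\sigma$-field. Enumerate the set-valued maps $F_j$ for which every set $\{x:a\in F_j(x)\}$ belongs to this algebra. Apply Theorem 3 with $M=n$ and $S_j(x,a)=\mathbf 1\{a\notin F_j(x)\}$. The regret bound tends to zero. Under any law, every feasible $F$ is approximated arbitrarily well in size and coverage by some feasible $F_j$. For that $j$, the law of large numbers gives $C_j=F_j(X)$ with probability tending to one. ∎

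## 5 CONCLUSION

A bound on net expected size need not restrict the gain from a better conformal score. An exponentially small budget suffices, and its optimal dependence on accuracy, sample size and the number of scores is now known up to constants. The upper bounds are deterministic inequalities on the pooled data, so they also hold at the unstable thresholds that make protection necessary.

## REFERENCES

Anonymous. Energy-weighted conformal classification: Efficiency failure modes and cost-bounded adaptation. Under review at *ICLR*, 2027.

Tian Bai and Aaditya Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

Cynthia Dwork and Jing Lei. Differential privacy and robust statistics. In *STOC*, 2009.

Eyal Even-Dar, Michael Kearns, Yishay Mansour, and Jennifer Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

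Mahmoud Hegazy, Liviu Aolaritei, Michael I. Jordan, and Aymeric Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23, 1952.

Michael Kapralov and Rina Panigrahy. Prediction strategies without loss. In *NeurIPS*, 2011.

Wouter M. Koolen. The Pareto regret frontier. In *NeurIPS*, 2013.

Ruiting Liang, Wanrong Zhu, and Rina Foygel Barber. Conformal prediction after data-dependent model selection. *Journal of the American Statistical Association*, 2026.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 8, 1966.

Mauricio Sadinle, Jing Lei, and Larry Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association*, 114, 2019.

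Ryan J. Tibshirani, Rina Foygel Barber, and Aaditya Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.

Vladimir Vovk, Alexander Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Yachong Yang and Arun Kumar Kuchibhotla. Selection and aggregation of conformal prediction sets. *Journal of the American Statistical Association*, 120, 2025.

## A PROOFS OF THE TWO OBSTRUCTIONS

**Proof of Proposition 1.** The argument is the double count familiar from hat-guessing games. Fix inputs with distinct base scores. Let $c_i(y)$ be the probability that $C$ includes $y_i$ at the $i$th input when calibrated on the other rows in random order. Then $\mathbb E|C|=\mathbb EL_c$ under any exchangeable law.

A uniformly permuted fixed dataset is exchangeable. The hypotheses therefore give $\sum_ic_i(y)\ge k$ and $L_c(y)\le L_0(y)$ for all $y$. On the other hand,

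$$\sum_yL_c(y)=\frac KN\sum_y\sum_ic_i(y)\ge\frac{K^{N+1}k}N=\sum_yL_0(y),$$

because the base covers exactly $k$ rows for each $y$. Thus $L_c=L_0$. For a nonrandomized symmetric predictor, $NL_c$ and $NL_0$ are integers, so a budget below $1/N$ also forces $L_c\le L_0$. ∎

**Proof of Proposition 2.** Let $X$ be uniform on $[0,1)$ and independent of $Y$. Let $S_0(x,a)$ be $x$ plus the rank of $a$ in the list $(1,2,4,\dots,K,3)$. Define $S_1$ by exchanging labels 2 and 3. Under $P_\pm$, labels $1,2,3$ have probabilities $1-2\alpha$, $\alpha\pm n^{-1/2}$ and $\alpha\mp n^{-1/2}$.

The base has size at least $K-1$ if at least $m$ calibration labels equal 3, and size at most 2 otherwise. The same holds for the target with label 2. Since $\alpha(1-\alpha)\le1/4$, the central limit theorem gives, under $P_+$,

$$\liminf_n\big(\mathbb E|C_1|-\mathbb E|C_0|\big)\ge(K-1)\Phi(2)-2-K\Phi(-2)>K/5,$$

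where $\Phi$ is the normal distribution function. Under $P_-$ the roles are reversed.

The Kullback–Leibler divergence between the two auxiliary samples is $O(1)$. By the Bretagnolle–Huber inequality, the two selection error probabilities sum to at least $\frac12e^{-O(1)}$. ∎

## B PROOF OF THE PROTECTED ORACLE INEQUALITY

### B.1 THE STAKE RECURSION

**Lemma 8.** *In (2), $0\le w_p\le1$, and $w_p,g_p$ depend only on $\Pi\cap[1,p-1]$. Moreover:*

*(a) Deleting one element of $\Pi$ gives sequences with $w_p\le w'_p\le2w_p$ and $g'_p\le2g_p$.*

*(b) For every position $v$, $\ \sum_{p<v}g_p\ge w_v+\frac12\sum_{p<v,\,p\in\Pi}w_p$.*

*(c) If an interval $W$ of positions contains $r$ elements of $\Pi$, then*

$$\sum_{p\in W}g_p\le1+\frac r2,\qquad \lambda\sum_{p\in W}(1-w_p)\le r+\log_2\frac2\delta.$$

*Proof.* The first sentence is immediate from (2).

(a) The stakes agree up to the deleted position, and $w'=2w$ at the next one. Afterwards both follow the same maps. The growth map $w\mapsto\min\{1,(1+\lambda)w+\lambda\delta\}$ preserves the relation $w\le w'\le2w$, and so does halving. Finally, $w'+\delta\le2(w+\delta)$ and $1-w'\le1-w$ give $g'\le2g$.

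(b) Sum over $p<v$ the identity

$$w_{p+1}-w_p=g_p-\tfrac12(w_p+g_p)\mathbf 1\{p\in\Pi\}.$$

(c) The first bound follows by summing the same identity over $W$ and using $w_p+g_p\le1$. For the second, the minimum of two numbers in $[0,1]$ is at least their product, so $g_p\ge\lambda(w_p+\delta)(1-w_p)$. Since $1+z\ge2^z$ on $[0,1]$,

$$w_p+g_p+\delta\ge2^{\lambda(1-w_p)}(w_p+\delta).$$

Halving the stake lowers $\log_2(w+\delta)$ by at most one. Sum over $W$ and use $\delta\le w+\delta\le2$. ∎

### B.2 TRIMMING ONE RULE

**Lemma 9.** *Let $L$ be the size of the split conformal table of the score being trimmed. Then $\tilde c$ is a table, and for every $y$,*

$$L_{\tilde c}\le L+2K\delta,\qquad L_{\tilde c}\le V+\frac{8K}m\log_2\frac4\delta+2K\delta,\qquad V\le L.$$

*For every neighbor $y'$ of $y$, we have $|V(y')-V(y)|\le12K/m$.*

*Proof.* **The entries lie in $[0,1]$.** Since $g_p\le2\lambda$, each credit is at most $2K\lambda$. An uncovered entry of (3) is thus at most

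$$\frac{K\lambda}m(4m+4k+2)=\frac{4N+2}{8N}\le1.$$

**The entries sum to at least $k$.** Put $v=\tau_{(k)}$. The credits count every $g_p$ with $p<v$, except for at most $K$ positions strictly between $\tau_{(k-1)}$ and $v$. No halving occurs between these positions and $v$, so their stakes are at most $w_v$. The omitted increments therefore total at most $K\lambda(w_v+\delta)\le w_v/2+K\lambda\delta$. By Lemma 8(b),

$$\sum_{i\text{ uncovered}}\tilde c_i=2\Big(K\lambda\delta+\sum_{i=1}^NG_i\Big)\ge2\sum_{p<v}g_p-w_v\ge\sum_{i\text{ covered}}w_{\tau_i}.$$

Hence $\tilde c$ is a table.

**A bound on the size.** Fix $y$, and let $w,g,\tau,\Pi$ refer to $y$. Let $Q_h$ be the $k$th smallest of $\{\tau_i:i\ne h\}$. It equals $\tau_{(k+1)}$ if $h$ is covered and $\tau_{(k)}$ otherwise. Define

$$\mathcal A=\{p(h,a):p(h,a)<Q_h\},\qquad \Gamma_h=\sum_{a:\,p(h,a)<Q_h}g_{p(h,a)},\qquad\Gamma=\sum_h\Gamma_h.$$

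As sets of integers, $[1,\tau_{(k)}]\subseteq\mathcal A\subseteq[1,\tau_{(k+1)})$. Every pair in $\mathcal A$ is accepted by the split conformal rule when its row is held out, so $|\mathcal A|\le NL$.

Consider the entry $\tilde c_h(y^{h\to a})$, and write $p=p(h,a)$. We have $p\ne Q_h$, because $Q_h$ belongs to another row.

If $p<Q_h$, row $h$ is covered in $y^{h\to a}$. Its stake is the stake at $p$ for the set $\Pi\setminus\{\tau_h\}$. Lemma 8(a) gives

$$\tilde c_h(y^{h\to a})\le1-w_p. \tag{6}$$

If $p>Q_h$, row $h$ is uncovered in $y^{h\to a}$, whose $k$th true position is $Q_h$. All credits then involve positions below $Q_h$. There the increments are those for $\Pi\setminus\{\tau_h\}$, which are at most twice the original increments. Row $h$'s credit is therefore at most $2\Gamma_h$.

We claim that the rows covered in $y^{h\to a}$ receive credit only from positions in $\mathcal A$.

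- If $h$ is uncovered in $y$, all credited positions are below $Q_h=\tau_{(k)}$, so they lie in $\mathcal A$.
- If $h$ is covered in $y$, these rows are of two kinds. The originally covered rows $i\ne h$ have $Q_i=Q_h$, so their credited positions lie in $\mathcal A$. The row originally of rank $k+1$ now has rank $k$. By the exception in the definition, its credit stops at the new $(k-1)$th true position, which is at most $\tau_{(k)}$.

Their credits thus total at most $2\Gamma$, and

$$\tilde c_h(y^{h\to a})\le4\Gamma_h+\frac2m(K\lambda\delta+2\Gamma). \tag{7}$$

Summing (7) over $N$ rows and at most $K$ labels per row gives at most

$$\Big(4K+\frac{4NK}m\Big)\Gamma+\frac{2NK^2\lambda\delta}m\le\frac\Gamma\lambda+\frac{K\delta}4.$$

Together with (6), this yields

$$NL_{\tilde c}\le\sum_{p\in\mathcal A}\Big(1-w_p+\frac{g_p}\lambda\Big)+\frac{K\delta}4. \tag{8}$$

Each summand lies in $[0,1+\delta]$ by (2). Since $|\mathcal A|\le NL\le NK$, the first inequality of the lemma follows.

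For the second, fix $0\le r\le k$. Positions up to $\tau_{(k-r)}$ contribute at most $(1+\delta)\tau_{(k-r)}$ to (8). The rest of $\mathcal A$ lies in the open interval $(\tau_{(k-r)},\tau_{(k+1)})$, which contains $r$ true positions. The summands are nonnegative, so we may sum over this whole interval. By Lemma 8(c), it contributes at most

$$\frac1\lambda\Big(\frac{3r}2+\log_2\frac4\delta\Big).$$

Divide by $N$, use $1/(N\lambda)=8K/m$, and minimize over $r$.

**The proxy.** Taking $r=0$ in (4) gives $V\le\tau_{(k)}/N\le|\mathcal A|/N\le L$. For a neighbor $y'$ and $r<k$, we have $\tau'_{(k-r-1)}\le\tau_{(k-r)}$. The term $r=k$ does not depend on $y$. Hence $V(y')\le V(y)+12K/m$, and the reverse bound follows by symmetry. ∎

### B.3 PROOF OF THEOREM 3

The case $\varepsilon>1$ is trivial, so let $\varepsilon\le1$. The mixture $c$ is a table by Lemma 9. Since $T\ge\log2$, we have $\beta\le m^{-1/2}\le1.21\varepsilon$.

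**The cost of label-dependent weights.** Passing from $y$ to a neighbor $y'$ multiplies each unnormalized weight in (5) by a factor in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Therefore

$$|u_j(y')-u_j(y)|\le(e^\varepsilon-1)u_j(y)\le2\varepsilon u_j(y).$$

Both weight vectors sum to one, so

$$c_i(y')-\sum_{j\ge0}u_j(y)\tilde c^j_i(y')=\sum_{j\ge1}\big(u_j(y')-u_j(y)\big)\big(\tilde c_i^j(y')-\tilde c_i^0(y')\big)\le2\varepsilon\sum_{j\ge1}u_j(y).$$

Take $y'=y^{i\to a}$, sum over $i$ and $a$, and divide by $N$. Put $d_0=0$ and $d_j=V_j+\kappa-V_0$ for $j\ge1$. Lemma 9 gives $L_{\tilde c^j}+2\varepsilon K\le V_0+d_j$ for $j\ge1$. With all quantities evaluated at $y$, we obtain

$$L_c\le u_0L_{\tilde c^0}+(1-u_0)V_0+\sum_{j}u_jd_j. \tag{9}$$

**The budget.** By (5), $u_j\le(\theta/M)e^{-\eta d_j}$ for $j\ge1$. Discarding negative terms and using $ze^{-\eta z}\le1/(e\eta)$ gives

$$\sum_ju_jd_j\le\frac\theta{e\eta}=\frac{24K\beta}{22e\sqrt T}\le\frac{K\beta}2.$$

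Lemma 9 also gives $L_{\tilde c^0}\le L_0+K\beta/2$ and $V_0\le L_0$. Thus (9) yields

$$L_c\le L_0+K\beta\le L_0+B.$$

Because $\beta\le1.21\varepsilon$, this also proves the oracle inequality for $j=0$.

**The targets.** Put $\pi_0=1$, $\pi_h=\theta/M$ for $h\ge1$, and $Z=\sum_h\pi_he^{-\eta d_h}$. Then $u_h=\pi_he^{-\eta d_h}/Z$. Fix $j\ge1$. Jensen's inequality and $Z\ge\pi_je^{-\eta d_j}$ give

$$\eta\sum_hu_hd_h=\sum_hu_h\log\frac{\pi_h}{u_h}-\log Z\le\eta d_j+\log\frac{M(1+\theta)}\theta.$$

Since $\theta\le1/22$, the last logarithm is at most $T+\log11.5\le5T$. Using $L_{\tilde c^0}\le V_0+\xi$ in (9),

$$L_c\le V_j+\xi+\kappa+\frac{5T}\eta\le L_j+2\xi+122K\varepsilon.$$

It remains to bound $\xi$. We have $4/\delta=16/\beta\le8\sqrt m\,e^T$, so $\log_2(4/\delta)\le4\sqrt m+1.45T$. Hence

$$\xi\le8K(4.84\varepsilon+1.45\varepsilon^2)+0.61K\varepsilon\le51K\varepsilon.$$

This gives $L_c\le L_j+225K\varepsilon$. The probabilistic statements follow from (1). ∎

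## C PROOF OF THE LOWER BOUND

**Laws and scores.** Put $J=K-1$ and $\nu=m/N\le1/5$. The input is $X=(U,\sigma)$, where $U$ is uniform on $[0,1]$ and $\sigma$ is independently uniform on $\{-1,1\}^M$. Let $D=\{U>3/4\}$ and $D_j^\pm=D\cap\{\sigma_j=\pm1\}$. For $\gamma\in(0,1/4]$, define

$$f_0=1-\gamma\mathbf 1_D,\qquad f_j=f_0+2\gamma\sigma_j\mathbf 1_D\quad(j\ge1).$$

Under $P_j$, label 1 has conditional probability $1-2\nu f_j$. Each of the other $J$ labels, which we call *rare*, has conditional probability $2\nu f_j/J$.

Every score equals $-1$ on label 1. On rare labels, set $S_0=U$ and $S_j=U-\mathbf 1_{D_j^+}$. The scores do not depend on $\gamma$.

**The comparators.** The threshold of $C_j$ is the $m$th largest calibration score. Under $P_j$, the number of calibration scores $S_j$ above $3/4$ is binomial with mean at most $m/2$. The number in $[0,3/4]$ is binomial with mean $3n\nu/2\ge6m/5$. By Chernoff's bounds, outside an event of probability at most

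$$\zeta=2e^{-m/60},$$

the first count is below $m$ and the second is at least $m$. The threshold then lies in $[0,3/4]$. In that case $C_0$ contains no rare labels on $D$. For $j\ge1$, the set $C_j$ contains all rare labels on $D_j^+$ and none on $D_j^-$. Every $C_j$ always contains label 1.

If at least $m$ of the $N$ rows have rare labels, the table $c^j$ almost surely covers exactly $k$ rows. Thus $P_j(Y\in C_j)\le k/N+\nu\zeta$.

**The cost of departing from a comparator.** Let $C$ satisfy the hypotheses, and write $R(C)=|C\setminus\{1\}|$. Conditioning on the query input and on $C$ gives

$$\mathbb E_j|C|-\frac J{2\nu}P_j(Y\in C)=\mathbb E_j\Big[\mathbf 1\{1\in C\}\Big(1-\frac{J(1-2\nu f_j)}{2\nu}\Big)\Big]+\mathbb E_j\big[R(C)(1-f_j)\big].$$

The coefficient of $\mathbf 1\{1\in C\}$ is negative, since $1-2\nu f_j\ge1/2>2\nu$. Subtract the same identity for $C_j$ and use the two coverage bounds. For $\Delta_j=\mathbb E_j|C|-\mathbb E_j|C_j|$, this gives

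$$\Delta_j\ge\mathbb E_j\big[(R(C)-R(C_j))(1-f_j)\big]-J\zeta/2.$$

For $j\ge1$, the function $1-f_j$ equals $-\gamma$ on $D_j^+$, equals $3\gamma\ge\gamma$ on $D_j^-$, and vanishes elsewhere. The description of the comparators therefore yields

$$\Delta_0\ge\gamma\,\mathbb E_0[R(C)\mathbf 1_D]-J\zeta,\qquad
\Delta_j\ge\gamma\Big(\frac J8-\mathbb E_j[R(C)\sigma_j\mathbf 1_D]\Big)-J\zeta. \tag{10}$$

**From small regret to a test.** Let $Jr$ be the positive part of the supremum of the regret of $C$ over i.i.d. laws. Put

$$b=\min\{r,B/J\},\qquad\gamma=2^{11}(r+\zeta).$$

Suppose first that $\gamma\le1/4$, and use this value in the construction. Then $\Delta_0\le Jb$ and $\Delta_j\le Jr$.

For a calibration sample $z$, define

$$h_z(x)=\frac{\mathbf 1_D(x)}J\,\mathbb E[R(C)\mid z,X=x]\in[0,1],\qquad a_j(z)=\mathbb E_X[h_z(X)\sigma_j]\le\frac18.$$

These functions are the same under all $P_j$, because the input law is common. By (10), $\mathbb E_j[1/8-a_j]\le(r+\zeta)/\gamma\le1/32$. Markov's inequality gives

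$$P_j(a_j\ge1/16)\ge1/2\qquad\text{for every }j\ge1.$$

The signs $\sigma_j$ are orthonormal, so Bessel's inequality gives $\sum_ja_j^2\le\mathbb E_Xh_z^2\le\mathbb E_Xh_z$. By (10), $\sum_j\mathbb E_0a_j^2\le(b+\zeta)/\gamma$. Hence some $j\ge1$ satisfies

$$P_0(a_j\ge1/16)\le\frac{256(b+\zeta)}{\gamma M}.$$

**Change of measure.** For one row,

$$\chi^2(P_j\Vert P_0)=\frac14\cdot\frac{(4\nu\gamma)^2}{2\nu(1-\gamma)\{1-2\nu(1-\gamma)\}}\le5\nu\gamma^2.$$

By Cauchy–Schwarz, $P_j(E)^2\le e^{5m\gamma^2}P_0(E)$ for every event $E$ determined by the $n$ calibration rows. Combining the last three displays,

$$e^{5m\gamma^2}\ge\frac{\gamma M}{2^{10}(b+\zeta)}. \tag{11}$$

We use (11) twice. Since $b\le r$, its right side is at least $2M$. Thus $5m\gamma^2\ge\log(2M)$, and in particular $\gamma\ge1/(3\sqrt m)$. Since $b\le2B/K$, it also gives

$$2^{14}e^{5m\gamma^2}\ge\min\Big\{\frac K{B\sqrt m},\frac{e^{m/60}}{\sqrt m}\Big\}.$$

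Here $2^{14}\le e^{70m\gamma^2}$. For $m$ above a universal constant, it follows that

$$75m\gamma^2\ge\min\Big\{\log_+\frac K{B\sqrt m},\frac m{120}\Big\}.$$

Adding $5m\gamma^2\ge\log(2M)$ gives $80m\gamma^2\ge\min\{T,m/120\}$. Therefore

$$\gamma\ge\tfrac1{100}\min\{1,\sqrt{T/m}\}.$$

This inequality also holds in the remaining case $\gamma>1/4$.

Finally, $r=2^{-11}\gamma-\zeta$. Since $T\ge\log2$, we have $\zeta\le2^{-12}\gamma$ for all $m\ge m_0$, with $m_0$ universal. Hence $Jr\ge2^{-13}K\gamma$. Some law attains half of this supremum, which proves Theorem 4. ∎

## D PROOF FOR THE AREA SWITCH

**Protection.** Coverage follows from (1). Each held-out threshold is the $k$th or the $(k+1)$th pooled true score, so $L_0\ge\ell_0(k)$ and $L_1\le\ell_1(k+1)$.

Changing one label moves each order statistic by at most one rank. For every neighbor $y'$ of $y$ and every $r\ge1$, we thus have $\rho_{r+1}(y)\le\rho_r(y')\le\rho_{r-1}(y)$. Consequently,

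$$\sum_{r\ge2}\log_+\rho_r(y)\le A(y')\le\sum_{r\ge0}\log_+\rho_r(y). \tag{12}$$

The sequence $\rho_r(y)$ is nonincreasing. If $\rho_0(y)\le1$, then $\omega$ vanishes on all neighbors, and $L_c(y)=L_0(y)$.

Otherwise, let $\omega_-$ and $\omega_+$ be the smallest and largest values of $\omega$ on the neighbors. The two ends of (12) differ by at most $2\log\rho_0$. Since $\omega+\delta=\min\{1+\delta,\delta e^{A/2}\}$, we get $\omega_++\delta\le\rho_0(\omega_-+\delta)$. Also $\rho_0L_1\le\ell_0(k)\le L_0$. Hence

$$L_c\le(1-\omega_-)L_0+\omega_+L_1\le(1-\omega_-)L_0+(\omega_-+\delta)L_0=(1+\delta)L_0.$$

**Recovery.** If the left end of (12) is at least $2\log(1+1/\delta)$, then $\omega=1$ for every hypothesized query label, and $C=C_1$.

Now let the rows be i.i.d. Take $0<s<s'<\min(\alpha,1-\alpha)$ with $s'$ rational, and put $r=\lceil sN\rceil+1$. By the strong law, eventually the base true score of rank $k-r$ is at least $q_0(1-\alpha-s')$, and the target true score of rank $k+1+r$ is at most $q_1(1-\alpha+s')$. The pooled counts at these fixed thresholds converge to their expectations. Almost surely, for all such $s$ and $s'$,

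$$\liminf_N\rho_{\lceil sN\rceil+1}\ge\frac{\bar\ell_0(1-\alpha-s')}{\bar\ell_1(1-\alpha+s')}.$$

The right side is monotone in $s'$. Letting $s'\downarrow s$ therefore gives its value at $s$, for all but countably many $s$. By Fatou's lemma,

$$\liminf_N\frac1N\sum_{r\ge2}\log_+\rho_r=\liminf_N\int_0^\infty\log_+\rho_{\lceil sN\rceil+1}\,ds\ge A_\infty>2b.$$

Since $2N^{-1}\log(1+e^{bN})\to2b$, the recovery condition eventually holds almost surely. ∎

## E SCOPE OF THE GUARANTEES

**What the budget measures.** Our budget bounds net expected size. PCP bounds expected additions, which is a stronger requirement at the same $B$. Theorem 3 has no analogue for small addition budgets. To see this, take $\gamma=1/4$ in Appendix C. By (10), a predictor with coverage at least $k/N$ and regret at most $J/128-J\zeta$ under $P_1$ has $\mathbb E_1[R(C)\mathbf 1_D]\ge3J/32$. Under $P_1$, the same Chernoff bound shows that the base threshold exceeds $3/4$ with probability at most $\zeta$. The predictor therefore adds at least $J(3/32-\zeta/4)$ labels in expectation.

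**What is averaged.** The size bounds hold for every pooled dataset, after averaging over the held-out row and the predictor's randomization. They are not per-input caps, and they do not cover a shift between calibration and test. The sets may be empty.

**Constants.** The constants in Theorems 3 and 4 are not optimized, and the regret bound of Theorem 3 is numerically informative only for large $m$. Its coverage and budget guarantees, and the finite-sample statements of Theorem 5, apply for every $m\ge1$. We report no experiments.
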